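# Local solutions of linear bilevel programs with randomly perturbed right-hand side and leader's objective

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of computing an exact local solution of a linear bilevel program (LBP) whose right-hand side and leader's objective carry independent random noise, the other data being fixed. The noise has inverse polynomial size, and the data and the feasible set are polynomially bounded. Such noise removes degeneracy, but we give evidence that it does not make the problem easy. Assume that suitable correlation-intractable hash functions exist, as they do if learning with errors is hard. Then a polynomial algorithm for the perturbed programs would solve every problem in PLS in randomized polynomial time. The proof builds a program that measures its own perturbation and cancels it. In the other direction, suppose that the follower's response has polynomially bounded sensitivity, as for a totally unimodular follower. Then a local solution of a perturbed program in dimension $n$ can be found, with high probability, in time $2^{n^{o(1)}}$ times a polynomial in the input length.

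**Keywords:** Bilevel linear programming, local optimization, degeneracy, smoothed analysis, PLS.

## 1 Introduction

The subject of this paper is the problem

$$\begin{array}{lll} \text{(LBP)} & \max_{x,y} & c_1^T x + c_2^T y \\ & \text{s.t.} & x \geq 0,\quad y \in \arg\max\{b^T y : A_1 x + A_2 y \leq a,\ y \geq 0\}, \end{array}$$

with $n_1$ leader variables $x$, $n_2$ follower variables $y$ and $m$ rows. We put $n=n_1+n_2+m$.

Global optimization of LBP is strongly NP-hard (Ref. 2), which is one reason to look for local solutions. Campêlo and Scheimberg (Ref. 1) characterized them and gave a finite local algorithm for programs with nondegenerate vertices. Without that hypothesis, it is NP-hard both to recognize a local solution (Ref. 3) and to find one (Ref. 4). A local solution can be found in polynomial time if there is one leader variable (Ref. 5). For small followers, see Ref. 6.

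A small random change of $a$ enforces the hypothesis of Ref. 1. A small random change of the objective is known to speed up many local search methods (Refs. 9, 10), even for problems that are complete for the class PLS of polynomial local search problems (Ref. 7). It is therefore natural to ask, in the spirit of smoothed analysis (Ref. 8), whether local solutions of LBP are easy to find once both $a$ and $(c_1,c_2)$ carry noise of size $\sigma$. Let $D$ bound the matrix, the leader's objective and the feasible points. We prove two results.

* Under the cryptographic assumption (CI) of section 2, no algorithm succeeds with probability $1/2$ in time polynomial in the input length, $D$ and $1/\sigma$, unless all of PLS can be solved in randomized polynomial time (Theorem 3.1).
* Let $\kappa$ bound the sensitivity of the follower's response to $a$, and let the noise be sufficiently finely discretized. Then a local solution can be found with probability $1-\varepsilon$ in time $(2n\kappa D/\sigma\varepsilon)^{2^{O(\sqrt{\log n})}}$ times a polynomial in the input length (Theorem 4.1). This result needs no complexity assumption.

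The hardness proofs of Refs. 3, 4 rely on exact data, and smoothed lower bounds such as that of Ref. 11 concern particular improvement methods. Theorem 3.1 applies to all algorithms. We know of no earlier result of either of the above types for LBP. We do not treat perturbations of $A_1$, $A_2$ or $b$, and we leave open whether polynomial time is possible when $\kappa$ is polynomial.

Noise destroys the exponentially fine features on which a PLS-hard instance depends. Our hard program rebuilds them. The follower amplifies the noise, and the leader records the readings and uses them to cancel it. The leader could record false readings, so the program contains many copies, and a hash of the records decides which copies remain under inspection.

Several ingredients are borrowed. Followers that evaluate piecewise linear recursions appear in Ref. 5. The inspection is the cut-and-choose method combined with the Fiat–Shamir transformation (Refs. 12, 13), which was applied to total search problems in Ref. 14. The cancellation imitates successive-approximation analog-to-digital conversion. Our algorithm uses a discrete form of Tanaka's formula to obtain an effect like that of the isolation lemma (Ref. 15), and it balances a rank against a union bound as in Ref. 9.

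Section 2 fixes the model and the tools. Section 3 proves the hardness result, and section 4 gives the algorithm.

## 2 Preliminaries

All norms are infinity norms, and $[t]^+=\max\{0,t\}$. Following Ref. 1, we write $A=[A_1\ A_2\ I_m]$, $z=(x,y,w)$, $c=(c_1,c_2,0)$ and

$$Z(a)=\{z\ge0: Az=a\},\qquad S=\{s=(0,v,u)\ge 0: A_2^Tu-v=b\}.$$

The feasible set of LBP is denoted by $\mathcal F(a)\subseteq Z(a)$.

**Proposition 2.1** (Ref. 1, Corollary 3.1 and Theorems 4.1, 4.3) *The set $\mathcal F(a)$ is the union of the faces $\{z\in Z(a):s^Tz=0\}$, where $s$ is a vertex of $S$. Suppose that a nondegenerate vertex maximizes $c^Tz$ over such a face. Then at most $n$ linear programs either certify that it is a local solution of LBP or produce another such face containing a better point.*

**Definition 2.1** *A **perturbed program** consists of rational data $A,b,\bar a,\bar c$, a power of two $\sigma\le1$ and an integer precision $p$ with $2^{-p}\le\sigma$. A **realization** is obtained by adding to each entry of $\bar a,\bar c_1,\bar c_2$ an independent, uniformly chosen multiple of $2^{-p}$ in $[-\sigma,\sigma]$. The program is **$D$-bounded** if the entries of $A$ and of every realized $c$ are at most $D$ in absolute value, and $\emptyset\ne\mathcal F(a)\subseteq[0,D]^n$ whenever $\|a-\bar a\|\le\sigma$.*

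A given basic variable of a given basis vanishes with probability at most $2^{-p}/\sigma$. So a realization has a degenerate vertex with probability at most $m2^{n-p}/\sigma$.

We describe bilevel programs by networks. A *network* has inputs $x_i$ ranging over intervals, *gates* $y_g=[\ell_g(x,y_1,\dots,y_{g-1})]^+$ with $\ell_g$ affine, and a linear objective in $(x,y)$. After a translation, the intervals start at $0$.

**Lemma 2.1** *A network can be converted in polynomial time into an LBP with the following property. If $a$ is changed by at most $\sigma$, then the upper ends of the intervals move by at most $\sigma$, and the follower's unique response is*

$$y_g=[\ell_g(x,y)+\zeta_g]^+ .$$

*Here the **offset** $\zeta_g$ is minus the change in the row of gate $g$. Hence the local solutions of the LBP are the local maximizers of the objective over the box of inputs.*

**Proof:** The rows are the upper bounds on $x$ and the inequalities $\ell_g(x,y)-y_g\le0$. Let $C$ bound the coefficients of the $\ell_g$. The follower minimizes $\sum_g(2C+2)^{-g}y_g$, and the minimum is attained. Suppose that $y_g>[\ell_g+\zeta_g]^+$. Decrease $y_g$ by a small $\delta>0$, and increase each $y_h$ with $h>g$ by $\delta C(1+C)^{h-g-1}$. This preserves feasibility. It lowers the cost because $\sum_{j\ge1}C(1+C)^{j-1}(2C+2)^{-j}<1$. So the response is as stated, and it is continuous in $x$. ■

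A *signal* is an affine function of inputs and gates. We implement $\max\{u,v\}$ as $v+[u-v]^+$, so that an offset turns it into $\max\{u+\zeta,v\}$. Minima and absolute values are obtained by negation. An *expression* is a signal built from other signals, its *leaves*, by maxima, minima and negations. A *direction* is a feasible direction of norm at most $1$ in the box of inputs. A *rate* is a one-sided directional derivative.

**Lemma 2.2** *Consider an expression with at most $P$ gates and offsets at most $\sigma$ in absolute value.*

*(i) Its value is within $P\sigma$ of the value obtained from the same leaves without offsets.*

*(ii) In any direction, its rate equals that of a leaf or negated leaf whose value is within $P\sigma$ of its own. We call that leaf **selected**.*

*(iii) Suppose it comes from a Boolean circuit by reading AND, OR, NOT as $\min$, $\max$, negation, with positive numbers meaning true. If all leaves have absolute value at least $\gamma>P\sigma$, then it has the correct sign and absolute value at least $\gamma-P\sigma$.*

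**Proof:** Each gate adds at most $\sigma$ to the error, which gives (i). The rate of a maximum is the largest rate among the arguments attaining it. Following such arguments down to a leaf gives (ii). Statement (iii) holds without offsets by induction, and then follows from (i). ■

Our source of hardness is the PLS-complete problem ITER (see Ref. 16). An instance is a circuit $\mathrm{Succ}$ mapping $\{0,\dots,2^\nu-1\}$ to itself, with $\mathrm{Succ}(0)>0$. Call $v$ *live* if $\mathrm{Succ}(v)>v$. The task is to find a live $v$ whose successor is not live.

**Assumption (CI)** *Let $k,\ell_1,\ell_2$ and $1/\epsilon$ be polynomials in $\lambda$. There is a randomized algorithm, running in time polynomial in $\lambda$, that outputs a circuit $\mathrm{Hash}$ mapping strings of length $\ell_1$ to lists of $\lceil\lambda/\epsilon\rceil$ elements of $\{1,\dots,k\}$, with the following property. For each $\lambda$, fix a map $W$ from strings to subsets of $\{1,\dots,k\}$ that is computed by a circuit of size $\ell_2$. Then every family of polynomial-size circuits, given $\mathrm{Hash}$, has negligible probability of finding a string $\omega$ such that*

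$$|W(\omega)|\ge\epsilon k\quad\text{and no entry of }\mathrm{Hash}(\omega)\text{ lies in }W(\omega).\tag{1}$$

Holmgren, Lombardi and Rothblum (Ref. 12) construct correlation-intractable hash functions from the hardness of learning with errors. Their construction covers all efficiently verifiable product relations over a polynomial alphabet that have at least $\lambda/\epsilon$ factors, each of density at most $1-\epsilon$. Assumption (CI) is the case in which each factor is the complement of $W(\omega)$ if $|W(\omega)|\ge\epsilon k$, and is empty otherwise.

## 3 Hardness under perturbation

Fix an ITER instance of size $\lambda$. In this section "polynomial" refers to $\lambda$. After padding, the sizes introduced below depend only on $\lambda$.

### 3.1 The core network

We first build a network that tolerates exponentially small offsets, relative to its range. Put $\gamma=1/(20\nu)$, $\Lambda=4/\gamma$ and $R_j=\Lambda^{\nu+2-j}$. The inputs are vectors $X^1,\dots,X^\nu\in\mathbb R^\nu$, and each coordinate ranges over an interval containing $[-R_0,R_0]$. The signs of a vector encode an integer, with the most significant bit first.

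Let $\Phi_j$ be the expression of a circuit which, given $v$ and bits $\pi_1,\dots,\pi_{j-1}$, tests whether

$$v\text{ is live and }v\ge(\pi_1,\dots,\pi_{j-1},1,0,\dots,0).$$

Let $\Psi$ be the vector of expressions for $\mathrm{Succ}$. Starting from $Y^0=(-\Lambda,\dots,-\Lambda)$, define, with vector operations taken coordinatewise,

$$\begin{aligned}
\Gamma_j&=\min\{\Phi_j(X^j,B_1,\dots,B_{j-1}),\,|X^j_1|,\dots,|X^j_\nu|,\,R_j\}, & B_j&=\gamma(\Gamma_j-R_j/2),\\
Y^j&=\max\{\min\{B_j,X^j\},\min\{-B_j,Y^{j-1}\}\}, & H&=\max\{\min\{\gamma\Psi(Y^\nu),3\},-3\}.
\end{aligned}$$

The objective is

$$f=\sum_{j=1}^\nu\big(3\max\{\Gamma_j,1\}-\|X^j-H\|\big).$$

Let $N$ be the number of gates. We say that the core *displays a solution* if $0$, or the integer encoded by some $X^j$, solves ITER.

**Lemma 3.1** *Let all offsets be at most $1/(100N)$ in absolute value. At every point, either the core displays a solution or $f$ has rate at least $1/2$ in some direction.*

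**Proof:** Suppose that there is no such direction. If only $X^j$ moves, then the earlier $\Gamma_i$ are constant, while the later $\Gamma_i$ and the entries of $H$ have rates at most $\gamma$ in absolute value. These side effects change the rate of $f$ by at most $4\gamma\nu=1/5$.

We show by induction that each $j$ is either *on*, meaning $\Gamma_j\ge R_j-1$, or *off*, meaning $\Gamma_j\le1.01$ and $\|X^j-H\|\le1/2$. In both cases $|B_j|\ge\gamma R_j/4=R_{j+1}$, and $B_j$ is positive exactly when $j$ is on.

Assume the claim for smaller indices, and let $j$ not be on. Suppose first that $\Gamma_j$, with its offset, attains the maximum in $\max\{\Gamma_j,1\}$. Its selected leaf has value in $(0.9,R_j-0.9)$. That leaf cannot be $R_j$ or $\pm B_i$, so it is the absolute value of a coordinate of $X^j$. Move all coordinates with $0<|X^j_i|\le R_j$ away from zero at unit speed. Then $f$ has rate at least $3-1-1/5$, a contradiction.

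Hence $\Gamma_j\le1.01$, and $\max\{\Gamma_j,1\}$ is locally constant. If $\|X^j-H\|>1/2$, then moving each coordinate of $X^j$ towards that of $H$ gives rate at least $1-1/5$. So $j$ is off, and the induction is complete.

Let $\pi$ be the integer whose $j$th bit says whether $j$ is on. The entries of $Y^\nu$ have absolute value at least $\Lambda-0.01$. They encode the integer $v$ held by the last index that is on, or $v=0$ if there is none. In either case $v$ is live and $v\ge\pi$. Thus the entries of $H$ are within $0.01$ of $\pm3$ and encode $u=\mathrm{Succ}(v)>\pi$.

Let $j$ be the first bit at which $u$ and $\pi$ differ. Then $j$ is off, so $X^j$ encodes $u$ with entries of absolute value at least $2.4$. If $u$ were live, we would have $\Gamma_j>2$, which is false. Therefore $v$ solves ITER. ■

**Corollary 3.1** *Finding a local solution of LBP is PLS-hard, even if all vertices of $Z(a)$ are nondegenerate.*

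**Proof:** Apply Lemma 2.1 to the core. Add $(\delta,\delta^2,\dots,\delta^m)$ to $a$, for a sufficiently small $\delta>0$ of polynomial encoding length. This standard perturbation removes degeneracy, and Lemma 3.1 still applies. ■

### 3.2 A copy that can be calibrated

We now shrink the core to bounded size and add the means to cancel its offsets. From here on, $\sigma$ times the total number of gates is at most $10^{-3}$, and $\approx$ means equality up to $0.01$.

Let $\chi(s)=[\min\{8s,1\}]^+$. In the presence of offsets, each occurrence of $\chi$ is exactly $0$ for $s\le-1/4$, and it is a constant $\approx1$ for $s\ge1/4$. Let $C$ bound the coefficients of the variables in the core's gates. Put $\rho=1/(10R_0)$, and choose a polynomial $\ell$ such that

$$\tau:=2(2/3)^\ell\le\min\{\rho/(200N),\,1/(2C)\}.$$

Set $Q=\ell(N+1)$ and $L=Q+\lambda$.

A *copy* has its own inputs $x\in[0,1]^{\nu^2}$. It receives *control* signals $d_*$ and $d_{gj}$, for $0\le g\le N$ and $1\le j\le\ell$. It forms

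$$U=\chi(d_*),\qquad \tilde x_i=[x_i-3/2+U]^+,\qquad V_g=-1+\sum_{j=1}^\ell(2/3)^j\chi(d_{gj}).$$

It contains the gates $y_1,\dots,y_N$ of the core, with three changes:

* every constant term is multiplied by $\rho U$;
* the inputs are replaced by the signals $\tilde x_i-\rho R_0U$;
* $V_g$ is added to the argument of gate $g$.

Its objective $\hat f$ is the objective of the core, rewritten in the same way, plus $\sum_i(x_i-\tilde x_i)$.

The copy also contains an amplifier. Let $e$ be the minimum of $-d_*$ and all $|d_{gj}|$. For $1\le j\le L$, put $E_j=40L(e-1/2)-10j$, and define

$$u_0=\Big[\sum_g y_g+V_0+2\Big]^+-2,\qquad u_j=-1+\big[1+\min\{2u_{j-1},E_j,1\}\big]^+ .$$

The *output* of the copy is $h=u_L$.

Suppose that all controls have absolute value at least $1$, and that the signs of the $d_{gj}$ form $q\in\{\pm1\}^Q$. We say that the copy *tests* $q$ if $d_*<0$, and *runs* $q$ if $d_*>0$.

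**Lemma 3.2** *If the controls have polynomially bounded values and rates, then so do all gates of the copy.*

**Proof:** The modified core consists of the same expressions as before, with offsets $V_g+\zeta_g$. Values and rates of offsets accumulate additively along a selection path, and the feedback through $B_j$ is contracted by $\gamma$. This gives the claim outside the amplifier. The values in the amplifier are clearly polynomial, so only its rates remain.

If $E_j<-2$, then $u_j$ is locally constant. This covers all $j\ge1$ when $e<1/2$. When $e\ge1/2$, every $\chi$ is locally constant and $U=0$, $\tilde x=0$. So $u_0$ is locally constant, and so are the initial stages with $E_j>2$. At most one stage has $|E_j|\le2$, and its rate is bounded by that of $E_j$. All later stages have $E_j<-2$. ■

**Lemma 3.3** *Let $p\ge L$. With probability at least $1-3\cdot2^{-\lambda}/\sigma$ over the offsets of the copy, there is a function $O:\{\pm1\}^Q\to\{\pm1\}$ such that $h\approx O(q)$ whenever the copy tests $q$. It has a circuit of polynomial size, independent of $p$.*

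**Proof:** In a test, all $E_j$ exceed $2$. Each stage then doubles its input, shifts it by at most $3\sigma$, and clips it to an interval with ends $\approx\pm1$. By induction, $h$ is the clipped value of $2^L\Delta(q)$, where

$$\Delta(q)=\sum_gy_g+V_0-\theta,\qquad|\theta|\le4\sigma .$$

The number $\theta$ depends only on offsets. Since $\tilde x=0$, the number $\Delta(q)$ depends only on $q$ and the offsets. The offset of $u_0$ enters it with coefficient $1$. Hence $|\Delta(q)|\le2^{1-L}$ has probability at most $3\cdot2^{-L}/\sigma$. Take a union bound over $q$, and put $O(q)=\operatorname{sign}\Delta(q)$. Because of the margin, a polynomial number of bits of the offsets determines $O$. ■

**Lemma 3.4** *There is a polynomial procedure, not depending on the offsets, that asks $Q$ adaptive queries $q\in\{\pm1\}^Q$ and returns a vector $q^*$ with the following property. Suppose that the queries were answered by $O$ and that the copy runs $q^*$. Then either its core displays a solution, or some direction in its own inputs gives $\hat f$ rate at least $1/2$ and $h$ rate $0$.*

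**Proof:** We first explain how to tune one $V_g$ to a target in $[-0.1,0.1]$, when each answer says whether $V_g$ is above or below the target. Start with $V_g=-1$. For $j=1,\dots,\ell$, switch on $d_{gj}$, and keep it on if $V_g$ stays below the target.

Let $w_j$ be the actual weight of $d_{gj}$, and put $w_j=(2/3)^j$ for $j>\ell$. Each $w_j$ is within one percent of $(2/3)^j$, so $w_j\le\sum_{i>j}w_i$. By induction, the gap to the target after step $j$ lies in $(0,\sum_{i>j}w_i]$. The final gap thus lies in $(0,\tau]$.

The procedure first sets $V_1=\dots=V_N=-1$, which makes all $y_g$ zero, and tunes $V_0$ to $\theta$. Let $\tau_0=\theta-V_0\in(0,\tau]$. It keeps this $V_0$ and treats each $g\ge1$ in turn, with $V_{g'}=-1$ for the other $g'\ge1$. The earlier gates vanish, and $y_g=[V_g+\zeta_g]^+$. If $y_g\le\tau_0$, the later gates vanish too, since $C\tau\le1/2$. So the answer is positive exactly when $V_g>\tau_0-\zeta_g$, and tuning yields $|V_g+\zeta_g|\le\tau$. The vector $q^*$ combines all the tuned settings.

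Now let the copy run $q^*$. Then $U$ is a constant $\approx1$, and $h$ is constant because $e<0$. If the argument of some gate $\tilde x_i$ is negative, increasing $x_i$ gives $\hat f$ rate $1$.

Otherwise, restrict to the box on which these arguments are nonnegative. There $x-\tilde x$ is constant. Dividing the core's signals by $\rho U$ gives the original core, on a box containing $[-R_0,R_0]^{\nu^2}$, with offsets at most $\tau/(\rho U)\le1/(100N)$. Scaling the inputs and the objective by the same factor preserves rates, so Lemma 3.1 applies. ■

### 3.3 The controller

Take $k=8Q^2\lambda$ copies, with outputs $h_i$ and functions $O_i$. For a string $\omega=(q_i,\bar\beta_i)_{i\le k}$ of queries and claimed answers, let

$$W(\omega)=\{i:\bar\beta_i\ne O_i(q_i)\}.$$

Draw $\mathrm{Hash}$ as in (CI), with $\epsilon=1/(4Q)$ and a size bound that covers $W$. It returns $4Q\lambda$ indices.

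Any signs $\bar\beta_{ri}$, for $1\le r\le Q$ and $1\le i\le k$, determine queries $q^r_i$ and sets $\mathcal L_r$ recursively. If $i$ belongs to an earlier $\mathcal L_{r'}$, then $q^r_i=q^{r-1}_i$. Otherwise $q^r_i$ is the next query of Lemma 3.4 after the answers $\bar\beta_{1i},\dots,\bar\beta_{r-1,i}$. For $r=Q+1$ it is the returned vector. The set $\mathcal L_r$ consists of the entries of $\mathrm{Hash}(\omega_r)$, where $\omega_r=(q^r_i,\bar\beta_{ri})_{i\le k}$. Copy $i$ is *locked* in the first round $r$ with $i\in\mathcal L_r$.

The controller's inputs are a clock $t\in[10,T]$, where $T=10(Q+1)$, and *records* $\beta_{ri}\in[-3,3]$, whose signs are the $\bar\beta_{ri}$. As in Lemma 2.2(iii), let $K_{ri}$ be an expression for the statement $i\in\mathcal L_r$, using only the records of rounds up to $r$. Let $\hat q^r_i$ be a vector of expressions for $q^r_i$, using only earlier records and the constants $\pm3$. Append to it an entry for $d_*$, equal to $-3$ if $r\le Q$ and to $3$ if $r=Q+1$.

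Copy $i$ has the private clock

$$t_i=\min\Big\{t,\ \min_{r\le Q}\big(10r+2T[-K_{ri}]^+\big)\Big\},$$

and its controls are the entries of $\max_{r\le Q+1}\min\{5-|t_i-10r|,\ \hat q^r_i\}$. For $r\le Q$, put

$$\begin{aligned}
\alpha_{ri}&=\max\{\min\{\beta_{ri},4h_i\},\min\{-\beta_{ri},-4h_i\}\},\\
G_r&=\min_i\min\big\{|\beta_{ri}|+0.1,\ \max\{\alpha_{ri},\,10(t_i-10r-2)\}\big\},\\
\mu_r&=10r+\max\{G_r/100,\ 2T(G_r-2)\}.
\end{aligned}$$

We call $10(t_i-10r-2)$ a *ramp*. It switches off the comparison of $\beta_{ri}$ with $h_i$ once copy $i$ has moved on. The number $\mu_r$ acts as a limit on the clock in the controller's objective

$$F=\min\Big\{t,\ \min_{r\le Q}(2\mu_r-t)\Big\}.$$

**Lemma 3.5** *Suppose that all $O_i$ exist. At every point, either some direction in $(t,\beta)$ gives $F$ rate at least $1/100$, or the following both hold:*

*(a) $\mathcal L_r\cap W(\omega_r)=\emptyset$ for all $r\le Q$;*

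*(b) every copy $i$ that is never locked runs $q^{Q+1}_i$.*

**Proof:** We always have $|\alpha_{ri}|\le3.1$, $|G_r|\le3.2$ and $\mu_r\ge10r-0.04$. Call a round *passed* if the second argument alone attains the maximum in its $\mu$, offset included. A passed round has $G\ge1.99$. A round $r$ that is not passed has $G_r\le2.01$ and $\mu_r\le10r+0.04$.

Let $r$ be the first round that is not passed, with $r=Q+1$ if there is none. The earlier records have absolute value at least $1.8$. So the signals $K_{r'i}$ with $r'<r$, and $\hat q^{r'}_i$ with $r'\le r$, have the correct signs and absolute values at least $1.7$. This gives two facts.

1. A copy locked in a round $r'<r$ has $t_i\approx\min\{t,10r'\}$. Any other copy has $\min\{t,10r\}-0.01\le t_i\le t+0.01$.
2. If $r'\le r$ and $|t_i-10r'|\le3.5$, then copy $i$ tests $q^{r'}_i$, or runs it if $r'=Q+1$.

Let $r'\le\min\{r,Q\}$ and $t\ge10r'-1$. Suppose that $\alpha_{r'i}$ attains the maximum with its ramp. Then $t_i\le10r'+2.4$. By facts 1 and 2, copy $i$ is testing, so $h_i\approx o_i$ for a sign $o_i$. Therefore

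$$\text{the selected leaf of }\alpha_{r'i}\text{ is }o_i\beta_{r'i}.\tag{2}$$

If the term $2\mu_{r'}-t$ is selected in $F$, then $\mu_{r'}\le t+0.01$, and so $t\ge10r'-1$. Suppose in addition that $r'<r$. Then $1.99\le G_{r'}\le2.5$. By (2), the rate of $G_{r'}$ is that of some $|\beta_{r'i}|\in[1.8,2.6]$ or that of a ramp. In the latter case, $t_i-10r'\in[2.1,2.3]$. Only the leaf $t$ of $t_i$ can have such a value, so $t\le10r'+2.4$ and the ramp has ten times the rate of $t$.

*Case 1: $r\le Q$ and $t\ge10r+1$.* Decrease $t$ at unit speed. The term of round $r$ lies at least $1.9$ below $t$ and below all later terms, so the selected term belongs to a round $r'\le r$. If $r'<r$, the preceding paragraph shows that $G_{r'}$ has rate $0$, and the term has rate $1$. If $r'=r$, then $G_r$ has rate at least $-10$, by (2). Hence $\mu_r$ has rate at least $-0.1$, and the term has rate at least $0.8$.

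*Case 2: Case 1 fails and $t$ is below its upper bound.* Increase $t$ at speed $1/100$. Move the records of earlier rounds that have absolute value below $2.9$ away from zero at unit speed.

If $r\le Q$ and $t\ge10r-1$, then all ramps of round $r$ are below $-9$, so (2) holds for every $i$. In this situation, also move each $\beta_{ri}$ with $o_i\beta_{ri}<2.9$ in the direction $o_i$ at unit speed.

The term $t$ has rate $1/100$. For a selected round $r'<r$, the rate of $G_{r'}$ is at least $1/10$, so its term has rate greater than $1$. Rounds after $r$ are not selected. If round $r$ is selected, then $t\ge10r-1$. The selected leaf of $G_r$ is then neither a ramp nor $|\beta_{ri}|+0.1$, so it is some $o_i\beta_{ri}<2.9$. Thus $G_r$ has rate $1$, and the term has rate at least $2/100-1/100$.

If neither case occurs, then $r=Q+1$ and $t\approx T$. Facts 1 and 2 give (b). Let $i\in\mathcal L_{r'}$. The copy was locked no later than round $r'$, so it tests $q^{r'}_i$, and its ramp in round $r'$ is below $-9$. From $G_{r'}\ge1.99$ and (2), we get $\bar\beta_{r'i}=O_i(q^{r'}_i)$. This is (a). ■

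### 3.4 The reduction

**Theorem 3.1** *Assume (CI). Suppose that a randomized algorithm finds, with probability at least $1/2$, a local solution of a realization of any $D$-bounded perturbed program, in time polynomial in the input length, $D$ and $1/\sigma$. Then every problem in PLS can be solved in randomized polynomial time. This remains true if the algorithm is given $\bar a$ and $\bar c$, and if it is required to work only when $p$ exceeds a fixed polynomial in the encoding length of the other data.*

**Proof:** Given an ITER instance, draw $\mathrm{Hash}$ and assemble the controller and the $k$ copies. The network is acyclic: the controls depend only on $(t,\beta)$, and the outputs $h_i$ feed only into the $\alpha_{ri}$.

The controller consists of a bounded number of layers of expressions, joined by affine maps with polynomial coefficients. Together with Lemmas 2.2 and 3.2, this gives a polynomial $P$ that bounds the number of variables, their values and rates, and the rate of $\sum_i\hat f_i$. We can choose $P$ independently of $\mathrm{Hash}$. Take the objective

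$$F+\varepsilon_0\sum_{i=1}^k\hat f_i,\qquad\varepsilon_0=\frac1{400P}.$$

Let $\sigma$ be the largest power of two not exceeding $1/(1600P^3)$, and let $p\ge L$ be a sufficiently large polynomial.

The signal $\max\{u,v\}$ has the coefficients of $v$ and one new coefficient $1$, and each $u_j$ involves a single gate. So all coefficients are polynomially bounded, and Lemma 2.1 gives a $D$-bounded perturbed program with $D$ polynomial. The noise in $c$ changes any rate of the objective by at most $\sigma P^2\le\varepsilon_0/4$.

Draw a realization and call the algorithm. By Lemma 3.3, all $O_i$ exist with probability $1-o(1)$. Suppose that they do and that a local solution is returned. The direction in Lemma 3.5 would improve the objective at rate at least $1/100-1/400-\varepsilon_0/4>0$. Hence (a) and (b) hold.

If $|W(\omega_r)|\ge\epsilon k$ for some $r$, then $\omega_r$ satisfies (1). This event has probability $o(1)$, uniformly over instances of size $\lambda$. Otherwise, for infinitely many $\lambda$, we could fix by averaging the instance, the offsets of the copies and all coins except those of $\mathrm{Hash}$. This fixes $W$. Building the program, calling the algorithm and testing the strings $\omega_r$ would then be a polynomial-size attack on (CI).

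Outside this event, fewer than $Q\epsilon k=k/4$ copies have a false record, and at most $4Q^2\lambda=k/2$ copies are locked. So some copy is never locked and has only true records. By (b), Lemma 3.4 applies to it. The direction in that lemma would leave $F$ and the other copies unchanged, and would improve the objective at rate at least $\varepsilon_0/2-\varepsilon_0/4$. Therefore the core of this copy displays a solution.

We test $0$ and the $k\nu$ encoded integers. This solves ITER with probability at least $1/2-o(1)$. ■

## 4 A local algorithm

The amplifier makes the follower's response exponentially sensitive to $a$. We now show that noise does help when this sensitivity is limited.

**Definition 4.1** *A number $\kappa\ge1$ is a **sensitivity bound** if, for all $a\le a'$ and $z\in\mathcal F(a)$, there is $z'\in\mathcal F(a')$ with the same $x$ and $\|z'-z\|\le\kappa\|a'-a\|$. A nearest such point is a **repair** of $z$.*

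A repair is computed by linear programming. If $A_2$ is integral with subdeterminants at most $\Delta\ge1$ in absolute value, then an optimal $y$ needs to move by at most $n_2\Delta\|a'-a\|$ (Ref. 17). So $\kappa=1+n_2^2\Delta^2$ is a sensitivity bound, whatever $A_1$ and $b$ are.

The algorithm moves the data along a random path that ends at the given instance. Random increases of $a$ remove near-degeneracy. Random steps of $c$ yield an expected gain whenever two distant points have nearly equal values.

Given $0<\varepsilon<1$, let $\Theta$ be the least power of two with $\Theta\ge100n^2\kappa D/(\sigma\varepsilon)$. Put

$$\eta_j=\Theta^{-2\cdot20^j},\qquad r_0=3D,\quad r_{j+1}=\eta_j^4,\qquad k_0=m,\quad k_{j+1}=\lfloor k_j/20^j\rfloor .$$

Let $J$ be the first index with $k_J=0$. Since $k_j\le m\,20^{-j(j-1)/2}$, we have $J\le2+\sqrt{2\log_{20}m}$. Let $\operatorname{def}_j(z)$ be $m$ minus the rank of the columns $i$ of $A$ with $z_i>4r_j$.

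The next procedure takes $z\in\mathcal F(a)$ and returns $(a',c',z')$ with $z'\in\mathcal F(a')$. We abbreviate $\eta=\eta_j$, $\eta'=\eta_{j+1}=\eta^{20}$, $r=r_j$, $r'=\eta^4$, $\delta=\eta^{11}$ and $K=\eta^{-18}$.

**Procedure** $\mathrm{Search}_j(a,c,z)$

0. If $j=J$, keep $a$ and $c$. Find an optimal vertex $\bar z$ of a face of Proposition 2.1 that contains $z$. Return $\bar z$ if $\|\bar z-z\|\ge r$, or if it is degenerate, or if it is certified as a local solution. Otherwise return an optimal vertex of the new face.
1. If $j<J$, draw $\xi$ uniformly from $\{0,r',2r',\dots,\eta^2-r'\}^m$ and $t^*$ uniformly from $\{1,\dots,K\}$. Set $a^1=a+\xi$ and $c^1=c$. Let $z^1$ be a repair of $z$, and set $t=1$.
2. Let $(a^{t+1},\tilde c,\tilde z^t)=\mathrm{Search}_{j+1}(a^t,c^t,z^t)$, and let $\hat z^t$ be a repair of $z^t$ for $a^{t+1}$. If $\|z^s-z\|\ge2r$ for some $s\le t$, call stage $t$ *frozen* and replace $\tilde z^t$ by $\hat z^t$.
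3. If $t=t^*$, return $(a^{t+1},\tilde c,\tilde z^t)$. Otherwise draw $g^t$ with independent uniform signs on the coordinates of $(x,y)$ and zeros elsewhere. Set $c^{t+1}=c^t+\delta g^t$, and let $z^{t+1}$ be the better of $\hat z^t$ and $\tilde z^t$ for $c^{t+1}$. Increase $t$ and go to step 2.

In the analysis we let all $K$ stages run, and $t^*$ only chooses the output.

**Lemma 4.1** *The displacement $(a'-a,c'-c)$ depends only on the random draws. Each entry of $a'-a$ lies in $[0,2\eta^2]$, and $\|c'-c\|\le\eta$ with probability at least $1-2\sqrt\eta$.*

**Proof:** Use downward induction on $j$. The first claim is clear, and the second follows from $\eta^2+2K\eta'^2\le2\eta^2$. Since $K\delta^2=\eta^4$, Kolmogorov's inequality gives

$$\Pr\Big[\max_{t\le K}\|c^t-c\|>\eta^{3/2}\Big]\le n\eta\le\sqrt\eta.\tag{3}$$

The last recursive call adds at most $\eta'$, except with probability $2\sqrt{\eta'}$. ■

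**Lemma 4.2** *Let $j<J$ and $\operatorname{def}_j(z)\le k_j$. Outside an event that depends only on $\xi$ and has probability at most $\sqrt\eta$, every unfrozen stage satisfies $\operatorname{def}_{j+1}(z^t)\le k_{j+1}$.*

**Proof:** At an unfrozen stage, let $V$ be the span of the columns with $z^t_i>4r'$. These include all columns with $z_i>4r$, whose span has codimension at most $k_j$. So $V$ belongs to a family of at most $(n+1)^{k_j}$ subspaces, fixed before $\xi$ is drawn. Since $Az^t=a^t$ and $\|a^t-a^1\|\le r'$, the point $a+\xi$ is within $5nDr'$ of $V$.

Fix a member $V$ of codimension $d>k_{j+1}$. By normalizing a maximal minor, write $V$ as the kernel of a $d\times m$ matrix that contains an identity matrix and has entries in $[-1,1]$. Condition on the entries of $\xi$ outside the identity columns. For $a+\xi$ to be within $5nDr'$ of $V$, each remaining entry must take one of at most $11n^2D$ of its $\eta^{-2}$ values. The probability of this is at most $\eta^d$.

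Finally, $(n+1)^{k_j}\le\eta^{-k_j/(2\cdot20^j)}\le\eta^{-(k_{j+1}+1)/2}$. A union bound gives the claim. ■

**Lemma 4.3** *Suppose that $\operatorname{def}_j(z)\le k_j$ and $\|c\|\le2D-\eta$. Suppose also that the feasible sets lie in $[0,D]^n$ for all right-hand sides in $a+[0,2\eta^2]^m$. Then, with probability at least $1-5\sqrt\eta$, either $z'$ is a certified local solution for $(a',c')$, or*

$$\|z'-z\|\ge r\quad\text{and}\quad c^T(z'-z)\ge-\eta.\tag{4}$$

**Proof:** Let $j=J$. If $\|\bar z-z\|\ge r$, then (4) holds. Otherwise $\bar z$ is positive on $I=\{i:z_i>4r\}$, whose columns span $\mathbb R^m$. So $\bar z$ is nondegenerate with basis $I$. Any better vertex vanishes somewhere on $I$ and therefore satisfies (4).

Let $j<J$, and assume the lemma for $j+1$. Call stage $t$ *regular* if the event of Lemma 4.2 did not occur and $\|c^s-c\|\le\eta^{3/2}$ for all $s\le t$. This is known at the start of the stage. The induction hypothesis applies at every regular unfrozen stage.

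Put $\phi_t=(c^t)^Tz^t$. At a regular stage, the repair changes the objective by at most $4nD\kappa\eta'^2\le\eta'$. Hence

$$\phi_{t+1}-\phi_t\ge\delta(g^t)^T\hat z^t-\eta'+\gamma_t,\qquad\gamma_t=\big[(c^{t+1})^T(\tilde z^t-\hat z^t)\big]^+.\tag{5}$$

The sums of $\delta(g^t)^T\hat z^t$ over regular stages form a martingale with variance at most $nD^2\eta^4$. It stays in $[-\eta/2,\eta/2]$, except with probability at most $\sqrt\eta$. Summing (5) over the regular stages and taking expectations gives

$$\mathbb E\sum_{t\text{ regular}}\gamma_t\le4nD^2+K\eta'\le\eta^{-1}.\tag{6}$$

Call a regular unfrozen stage *escaping* if its recursive call satisfies (4) at level $j+1$. At such a stage,

$$\|\tilde z^t-\hat z^t\|\ge r'/2,\qquad(c^t)^T(\tilde z^t-\hat z^t)\ge-2\eta'.$$

The two points have the same right-hand side, so their $(x,y)$ parts differ by at least $r'/(2nD)$. For a vector $g$ of independent signs, $\mathbb E[g^Tv]^+\ge\|v\|/2$. The expectation of $\gamma_t$ over $g^t$ is therefore at least

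$$\delta r'/(4nD)-2\eta'\ge\eta^{16}.$$

By (6), the expected number of escaping stages is at most $\eta^{-17}=\eta K$. So stage $t^*$ is escaping with probability at most $\eta$.

Exclude this event, the events in (3) and Lemma 4.2, and a large deviation of the martingale. Also exclude a failure of the recursive call at a regular unfrozen stage $t^*$. The total probability is at most $\eta+3\sqrt\eta+5\sqrt{\eta'}\le5\sqrt\eta$.

If stage $t^*$ is unfrozen, the output is now a certified local solution. If it is frozen, the point has only been repaired since it reached distance $2r$ from $z$. These repairs move it by at most $2\kappa K\eta'^2\le r$, so $\|z'-z\|\ge r$. By (5), $\phi_{t^*}-\phi_1\ge-\eta/2-K\eta'$. Replacing $c^{t^*}$ by $c$ costs at most $nD\eta^{3/2}$, and the first and last repairs cost at most $\eta^{3/2}+\eta'$. The total loss is less than $\eta$, which proves (4). ■

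**Algorithm 1**

0. Make all random draws of $\mathrm{Search}_0$, and compute its displacement $(\Delta a,\Delta c)$.
1. Find a point of $Z(a-\Delta a)$ and replace its $y$ by an optimal response. Call the result $z$.
2. Run $\mathrm{Search}_0(a-\Delta a,c-\Delta c,z)$ with these draws. Return its point if it is certified.

The algorithm reports failure if there is no certificate, or if one of the required points does not exist.

**Theorem 4.1** *Consider a $D$-bounded perturbed program with sensitivity bound $\kappa$ and precision $p\ge2\cdot20^J\log_2\Theta$. Given a realization and $\sigma,D,\kappa,\varepsilon$, Algorithm 1 returns a local solution of that realization with probability at least $1-\varepsilon$. Its running time is at most*

$$\big(2n\kappa D/\sigma\varepsilon\big)^{2^{O(\sqrt{\log n})}}$$

*times a polynomial in the input length.*

**Proof:** By Lemma 4.1, the search ends exactly at the given data $(a,c)$. The displacement consists of multiples of $2^{-p}$, and its norm is at most $\eta_0$ except with probability $2\sqrt{\eta_0}$. Such a shift changes the law of a realization by at most $n\eta_0/\sigma$ in total variation. So, at a cost of $2\sqrt{\eta_0}+n\eta_0/\sigma$ in probability, we may assume that the starting data are a realization independent of the draws.

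The hypotheses of Lemma 4.3 then hold for $j=0$, unless an entry of the starting right-hand side is within $2\eta_0^2$ of the top of its range. This has probability at most $n\eta_0/\sigma$. Alternative (4) is impossible because $r_0=3D$. The failure probability is thus at most $7\sqrt{\eta_0}+2n\eta_0/\sigma\le\varepsilon$.

The number of calls at level $J$ is at most $\prod_{j<J}\eta_j^{-18}\le\Theta^{2\cdot20^J}$, and $20^J=2^{O(\sqrt{\log n})}$. In a repair, the previous point enters only the right-hand side of a linear program. So encoding lengths grow at most linearly with the number of repairs, and the time bound follows. ■

**Remark 4.1** Theorem 4.1 covers programs on which both the perturbed global problem and the unperturbed local problem are NP-hard. The following example uses the homogenization idea of Refs. 4, 18.

Given a graph and an integer $M$, impose $x_i\le x_0\le1$. The follower minimizes $\sum y_{ij}$ subject to $y_{ij}\ge\pm(x_i-x_j)$ for all edges, so $A_2$ is totally unimodular. The leader maximizes $\sum y_{ij}-(M-1/2)x_0$. The optimal value is at least $1/2$ if there is a cut with at least $M$ edges, and is $0$ otherwise. This gap survives sufficiently small inverse polynomial noise.

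Without noise, the leader's value is convex and positively homogeneous in $x$. If such a cut exists, then $x=0$ is not a local solution, and every local solution has nonnegative value. By convexity, that value is also taken at a nonzero vertex, so it is at least $1/2$. Hence any local solution of the unperturbed program decides the cut problem.
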